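# How Many Comparisons Does a Minority Need? A Tight Law for RLHF with Shared Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared-representation RLHF models each group's reward as a convex combination of $K$ common traits, so that a large preference dataset can make up for a minority's shortage of labels. We determine how far this substitution goes. Suppose every annotator in the dataset answers $m$ comparisons. At any fixed, sufficiently small accuracy, the number of comparisons a group must still supply is
$$\Theta\big(sK^{1/s}\big),\qquad s=\min\{\lfloor m/2\rfloor,\lceil\log K\rceil\}.$$
Thus two comparisons per annotator leave a cost of $K$, four leave $\sqrt K$, and logarithmically many leave $\log K$. The guarantee is that every subpopulation does as well as under its own best model with a proportional share of the $K$ traits. The upper bound needs no diversity, separation or realizability assumption, and uses a dataset linear in the feature dimension. The lower bound holds for unlimited, adaptively collected data. For $K$ groups with arbitrary prompts and choice models, we show that the same exponent governs the minimax prediction regret.

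## 1 Motivation & Overview

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it. When people disagree, a single reward model mostly reflects the majority. MaxMin-RLHF (Chakraborty et al., 2024) fits one model per group and optimizes for the worst-off group, but a small group may have too few labels to fit its model.

**Separate versus shared reward models.** Mukherjee, Bullo and Gündüz (2025) proposed SharedRep-RLHF to address this shortage. Group $u$ has reward parameter $\mathbf Bw_u$, where the $K$ columns of $\mathbf B$ are common traits and $w_u$ lies in the simplex. The traits are meant to be learned from everyone. The value of this approach depends on one question: *after everything has been extracted from other people's data, how many comparisons must a group still provide?*

We show that the answer depends on the *depth* $m$ of the dataset, which is the number of comparisons known to come from the same preference. Without group labels, this is the number of comparisons per annotator.

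**Drawbacks of existing guarantees.** The estimator concentration lemma of Mukherjee et al. asserts that every group's error vanishes as the total dataset grows. The instances behind Theorem 4.3 show that this cannot hold as stated. We use their model but none of their results.

Subspace methods (Tripuraneni et al., 2021; Zhong et al., 2024; Ding et al., 2026) ask for order $K$ samples from a new task. Maurer et al. (2013) obtain a logarithmic dependence on $K$ when the training tasks are as large as the new one. Aliakbarpour et al. (2024) separate the two sample sizes, and show that $K+2$ examples per training task suffice to learn a $K$-dimensional representation for halfspaces. Identifying a general mixture of $K$ distributions requires depth $2K-1$ (Rabani et al., 2014; Vandermeulen and Scott, 2019). These results do not determine the value of constant depth, where the traits may be unidentifiable.

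The closest results concern finite mixtures. Kong et al. (2020), building on moment-based clustering (Hopkins and Li, 2018; Kothari et al., 2018), use moments of order $t$ to learn separated Gaussian regression mixtures from training tasks of size about $tK^{2/t}$. Diakonikolas and Kane (2020) cover the candidates consistent with moments of order $2s$ by a set of log-size $\widetilde O_s(K^{1/s})$. Our exponent appears in both works as an upper bound for $K$ discrete components. We show that it is an information-theoretic limit, and that it is attained for a continuum of trait mixtures.

**Contributions.** We prove three results.

*Upper bound:* At fixed accuracy, $O(sK^{1/s})$ comparisons suffice to match the best SharedRep model, for the population and for its minorities (Theorem 4.1). The main obstacle is that trait mixtures form $K^{\Theta(1/\varepsilon)}$ distinguishable types at accuracy $\varepsilon$, so treating them as a finite mixture loses the exponent. We instead bound the Gaussian width of every trait that gradient descent could reach if it knew the mixing weights.

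*Lower bound:* No estimator does better, whatever the number of annotators (Theorem 4.3). Together, the bounds give the following orders.

| Comparisons per annotator | 1 | 2 or 3 | 4 or 5 | 6 or 7 | $\ge 2\lceil\log K\rceil$ |
|---|---|---|---|---|---|
| Comparisons a group needs | grows with dimension | $K$ | $K^{1/2}$ | $K^{1/3}$ | $\log K$ |

*Beyond Bradley–Terry:* For $K$ groups with arbitrary prompt distributions and choice models, the minimax regret over a long horizon $n$ is $\Theta_m(K^{1/\lfloor m/2\rfloor}\log n)$ for fixed $m$ and large $K$ (Theorem 5.1).

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is Euclidean, and $\sigma$ is the sigmoid. The letters $c,C$ denote positive universal constants. We fix $K\ge2$, $B_{\max}\ge1$ and $0<\varepsilon\le1/128$. Unless stated otherwise, $m\ge2$ and
$$s\triangleq\min\{\lfloor m/2\rfloor,\lceil\log K\rceil\},\qquad \Lambda\triangleq sK^{1/s}.$$

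**Preference data.** Prompts and responses come from finite sets. A comparison consists of $x\sim\rho$ and independent $y,y'\sim\pi_{\rm ref}(\cdot\mid x)$. Its feature is $\varphi\triangleq\phi(x,y)-\phi(x,y')\in\mathbb R^d$. An annotator $u$ is an arbitrary function giving the probability of the label $z=1$, meaning that $y$ is preferred. A population $\mathcal P$ is a distribution over annotators.

The *pool* consists of $N$ independent annotators from $\mathcal P$, each labeling $m$ independent comparisons. A *target* $u$ labels $n$ further comparisons. The target may be one person or a group with a common preference. An estimator sees both datasets and returns $\widehat\theta$. It is evaluated by the Bradley–Terry loss
$$L_u(\theta)\triangleq\mathbb E_u\big[-z\log\sigma(\langle\theta,\varphi\rangle)-(1-z)\log\sigma(-\langle\theta,\varphi\rangle)\big].$$

**Assumption 2.1 (Design).** The learner knows $(\rho,\pi_{\rm ref},\phi)$, and $\mathbb E[\varphi\varphi^\top]\preceq I$.

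The inequality can be arranged by whitening. It allows $\|\varphi\|$ to be of order $\sqrt d$ or larger. This is where sharing matters, since a group can learn alone at a dimension-free rate if features and parameters both have constant norm.

**The SharedRep benchmark.** A distribution $\mathcal Q$ is a *subpopulation of share $\alpha$* if $\alpha\mathcal Q\le\mathcal P$. Its best loss with $j$ traits is
$$\mathrm{OPT}_j(\mathcal Q)\triangleq\inf_{\mathbf B}\ \mathbb E_{u\sim\mathcal Q}\min_{w\in\Delta^{j-1}}L_u(\mathbf Bw),$$
where $\mathbf B\in\mathbb R^{d\times j}$ has columns of norm at most $B_{\max}$.

**Definition 2.2.** An estimator is *$(K,\varepsilon)$-representative* if, for every $\mathcal P$, every $j\in[K]$ and every subpopulation $\mathcal Q$ of share $j/K$,
$$\mathbb E\,L_u(\widehat\theta)\le\mathrm{OPT}_j(\mathcal Q)+\varepsilon.\tag{1}$$
The expectation is over the pool, an independent target $u\sim\mathcal Q$, and the target's comparisons.

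For $j=K$, this asks the estimator to match the best SharedRep model for the population. For $j=1$, every minority of share $1/K$ must do as well as under its own best single reward model. The estimator is not told which subpopulation the target comes from.

## 3 Estimator & Approximation Guarantee

This section turns the pool into a short list of reward models. All proofs are in the appendix.

**Definitions.** Let $\xi\triangleq(z-\tfrac12)\varphi$, $a_u\triangleq\mathbb E_u\xi$, and $A(\theta)\triangleq\mathbb E\log\big(2\cosh(\langle\theta,\varphi\rangle/2)\big)$. Then
$$L_u(\theta)=A(\theta)-\langle a_u,\theta\rangle.\tag{2}$$
The function $A$ is known, even and convex. Assumption 2.1 gives
$$\mathbb E_u[\xi\xi^\top]\preceq\tfrac14I,\qquad\|a_u\|\le\tfrac12,\qquad\|\nabla A\|\le\tfrac12,\qquad\nabla^2A\preceq\tfrac14I.\tag{3}$$
In particular, $L_u$ is 1-Lipschitz. The Gaussian width of a set $S$ is $\operatorname{gw}(S)\triangleq\mathbb E\sup_{v\in S}\langle G,v\rangle$, where $G\sim\mathcal N(0,I)$. We use the parameters
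$$T=\Big\lceil\frac{2B_{\max}}{\sqrt\varepsilon}\Big\rceil,\quad R=2T(T+1),\quad\zeta=\frac{\varepsilon}{32R},\quad\kappa=\frac K{\zeta^2},\quad\tau=\frac{\zeta}{2\kappa^{1/(2s)}}.$$

**Locating subpopulation means.** For a law $\nu$ on the ball of radius $1/2$, define
$$h_\nu(v)\triangleq\big(\mathbb E_{a\sim\nu}\langle a,v\rangle^{2s}\big)^{1/(2s)},\qquad Z_\nu\triangleq\{b:\langle b,v\rangle\le h_\nu(v)\text{ for all }v\}.$$
The set $Z_\nu$ is the $L_{2s}$-centroid body of $\nu$ (Lutwak and Zhang, 1997).

Take a $\tau$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le(3/\tau)^d$. For $v\in\mathcal V$, each pool annotator supplies the statistic $\prod_{i=1}^{2s}\langle\xi_i,v\rangle$. Let $\widehat t_v$ be the median-of-means estimate of its expectation. Choose a law $\widehat\nu$ on the ball satisfying
$$|h_{\widehat\nu}(v)^{2s}-\widehat t_v|\le\tau^{2s}/2\quad\text{for all }v\in\mathcal V,\tag{4}$$
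or the point mass at zero if none exists. Set $\widehat Z\triangleq\kappa^{1/(2s)}Z_{\widehat\nu}$.

**Lemma 3.1 (Subpopulation means).** *We always have $\operatorname{gw}(\widehat Z)\le\sqrt\Lambda/\zeta$. Suppose that*
$$N\ge C\tau^{-4s}\big(d\log(3/\tau)+\log(2/\delta)\big).$$
*Then, with probability at least $1-\delta$, the mean of $a_u$ over every subpopulation of share $1/\kappa$ is within distance $\zeta$ of $\widehat Z$.*

**From means to traits.** The set $\widehat Z$ need not contain the traits, because traits are observed only in combination and through the sigmoid. We enlarge it by the recursion
$$\mathcal C_0=\{0\},\qquad\mathcal C_{t+1}=3\mathcal C_t+4\widehat Z+4\operatorname{conv}\nabla A(3\mathcal C_t),\tag{5}$$
where the sums are Minkowski sums. Let $\Theta$ be a maximal $\varepsilon/4$-separated subset of $\{\theta\in\mathcal C_T:\|\theta\|\le R\}$.

**Lemma 3.2 (A short list for every subpopulation).** *We always have $\log|\Theta|\le e^{CB_{\max}/\sqrt\varepsilon}\Lambda$. On the event of Lemma 3.1, simultaneously for all $j\in[K]$ and all subpopulations $\mathcal Q$ of share $j/K$,*
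$$\mathbb E_{u\sim\mathcal Q}\min_{\theta\in\Theta}L_u(\theta)\le\mathrm{OPT}_j(\mathcal Q)+\varepsilon/2.$$

To see where (5) comes from, imagine training the shared layer by accelerated gradient descent with the best mixing weights held fixed. The labels enter only through one subpopulation mean per trait. The learner cannot run this procedure, but (5) contains its iterates for every choice of weights. Each step multiplies the width by a constant, and the number of steps does not depend on $K$.

## 4 Sample Complexity of a Minority

**Algorithm 1.**

1. Compute $\widehat Z$ from the pool using (4).
2. Construct $\Theta$ using (5).
3. For each $\theta\in\Theta$, estimate $\langle a_u,\theta\rangle$ by median of means from the target's comparisons. Call the result $\widehat a(\theta)$.
4. Return $\widehat\theta\in\arg\min_{\theta\in\Theta}\{A(\theta)-\widehat a(\theta)\}$.

**Performance guarantees.** The pool absorbs all dependence on the dimension.

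**Theorem 4.1 (Upper bound).** *Under Assumption 2.1, Algorithm 1 is $(K,\varepsilon)$-representative whenever*
$$n\ge e^{CB_{\max}/\sqrt\varepsilon}\,sK^{1/s}\qquad\text{and}\qquad N\ge dK^2\log K\,(B_{\max}/\varepsilon)^{Cs}.$$

**Remark 4.2.** If the benchmark assigns each annotator a single trait, as in clustered reward models, a variant of the algorithm replaces $e^{CB_{\max}/\sqrt\varepsilon}$ by $(B_{\max}/\varepsilon)^C$.

The dependence of $n$ on $K$ and $m$ is optimal.

**Theorem 4.3 (Lower bound).** *Each statement below holds for some design satisfying Assumption 2.1, with linear Bradley–Terry annotators whose reward differences lie in $[-1,1]$. The pool may have any size, and all comparisons may be chosen adaptively.*

1. *Every $(K,\varepsilon)$-representative estimator needs $n\ge c\,sK^{1/s}/\varepsilon$.*
2. *Suppose the population follows a $K$-trait SharedRep model exactly, and (1) is required only for $j=K$. Then $n\ge c\,(K^{1/s}+\log K)/\varepsilon$ is still necessary.*
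3. *If $m=1$, then for every $d$, the setting of part 2 requires $n\ge cd/\varepsilon$.*

Part 1 matches Theorem 4.1 uniformly in $K$ and $m$. Part 2 shows that, for fixed $m$, neither misspecification nor the protection of minorities is responsible for the exponent.

**MaxMin alignment.** These reward estimates yield a fair policy by a standard pessimism argument. Suppose the population follows the Bradley–Terry model with parameters $\theta_u^\star=\mathbf Bw_u$, using $K_0\ge2$ traits of norm at most $B_{\max}$. Assume $|\langle\theta_u^\star,\varphi\rangle|\le M$.

Comparisons do not identify reward levels, so we measure rewards relative to the reference policy:
$$r_u(x,y)=\mathbb E_{y'\sim\pi_{\rm ref}}\langle\theta_u^\star,\varphi\rangle,\qquad\widehat r_u(x,y)=\mathbb E_{y'\sim\pi_{\rm ref}}\operatorname{clip}_{[-M,M]}\langle\widehat\theta_u,\varphi\rangle.$$
For $U$ target groups, let $J(\pi)=\min_u\mathbb E_\pi r_u-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})$. Divergences are averaged over $\rho$. Put $\Gamma=\sqrt{2\varepsilon/\sigma'(M)}$, and let $\widehat\pi$ maximize
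$$\widehat J(\pi)=\min_u\mathbb E_\pi\widehat r_u-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})-\Gamma\sqrt{\chi^2(\pi\|\pi_{\rm ref})}.$$

**Corollary 4.4.** *Fix $\alpha\in(0,1]$ and run Algorithm 1 with $K=\lceil K_0/\alpha\rceil$. On the event of Lemma 3.1, there is a set of annotators of mass less than $\alpha$ with the following property. If $U$ groups outside it each supply $e^{CB_{\max}/\sqrt\varepsilon}(\Lambda+\log(U/\delta))$ comparisons, then with probability at least $1-\delta$,*
$$J(\pi)-J(\widehat\pi)\le2\Gamma\sqrt{\chi^2(\pi\|\pi_{\rm ref})}\quad\text{for all }\pi.$$

In particular, the guarantee covers every preference held by at least an $\alpha$ fraction of the population.

## 5 Beyond the Bradley–Terry Model

For finitely many groups, we can drop the features, the choice model and the common prompt distribution. Let $\Omega$ be any finite set of records, such as tuples $(x,y,y',z)$. Group $k\in[K]$ generates independent records from an arbitrary law $Q_k$ and has population weight $p_k>0$.

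We model an unlimited pool by giving the learner the law $\sum_kp_kQ_k^{\otimes m}$. The learner chooses a sequential predictor for $n$ records, or equivalently a law $\widehat Q$ on $\Omega^n$. Its regret is
$$\operatorname{Reg}_n\triangleq\max_{k\in[K]}\ \max_{\omega:\,Q_k^{\otimes n}(\omega)>0}\log\frac{Q_k^{\otimes n}(\omega)}{\widehat Q(\omega)}.$$

**Theorem 5.1 (Minimax regret).** *Let $D$ be the least nonnegative integer with $\binom{D+s}{s}\ge K$. Then $D\le sK^{1/s}$, and for every $n\ge s$ there is a learner with*
$$\operatorname{Reg}_n\le\log\binom{n+D}{D}\le D\log\frac{e(n+D)}{D}.$$
*Conversely, if $D'\triangleq\lfloor K^{1/s}/(4s+4)\rfloor\ge1$, every learner has an instance on which*
$$\operatorname{Reg}_n\ge\frac{D'}2\log\frac n{43D'}.$$

The upper bound does not depend on $|\Omega|$ or on the weights, so it protects arbitrarily rare groups. By the chain rule, it also bounds the expected cumulative excess log loss in predicting labels from comparisons. A learner that knew the $K$ laws would have regret at most $\log K$ at every horizon.

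## 6 Conclusions

In the worst case over designs, the depth of a preference dataset limits how much it can help a minority. Adding annotators cannot bring the minority's cost below $sK^{1/s}$, whereas moving from two to four comparisons per annotator reduces it from $K$ to $\sqrt K$. Particular designs can be easier: regression mixtures with Gaussian features can be learned from single examples (Diakonikolas and Kane, 2020).

Three questions remain open. The dependence on accuracy for mixed traits lies between $1/\varepsilon$ and $e^{O(1/\sqrt\varepsilon)}$. Our estimators are not computationally efficient. Finally, a factor of at most $s$ separates the bounds in the exactly specified setting of Theorem 4.3(2).

## Organization of the Appendix

Appendix A states the standard results we use. Appendices B–G contain the proofs, in the order of the main text.

## A Standard Results

**(F1) Median of means** (Lugosi and Mendelson, 2019). From $C\lceil v/t^2\rceil\log(2/\delta)$ independent copies of a variable with variance at most $v$, median of means estimates its mean to within $t$ with probability at least $1-\delta$.

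**(F2) Gaussian width** (Vershynin, 2018, Chapter 7). Width is additive under Minkowski sums and unchanged by convex hulls. If $f$ is $L$-Lipschitz, then $\operatorname{gw}(f(S))\le L\operatorname{gw}(S)$, by the Sudakov–Fernique inequality. Every $t$-separated subset of $S$ has log-cardinality at most $C\operatorname{gw}(S)^2/t^2$, by Sudakov minoration.

**(F3) Hypercontractivity** (O'Donnell, 2014, Theorem 9.22). A polynomial $f$ of degree at most $k$ satisfies $\|f\|_2\le e^k\|f\|_1$ under the uniform law on $\{\pm1\}^d$.

**(F4) Macaulay's growth theorem** (a consequence of Bruns and Herzog, 1998, Theorem 4.2.10). Let $H(t)$ be the dimension of the degree-$t$ part of a polynomial ring over a field modulo a homogeneous ideal. If $H(s)\le\binom{D+s}s$ for some $s\ge1$, then $H(n)\le\binom{D+n}n$ for all $n\ge s$.

## B Proof of Lemma 3.1

For any law $\nu$ on the ball of radius $1/2$, the function $h_\nu$ is a seminorm bounded by $\|\cdot\|/2$. It is therefore the support function of the compact, convex, symmetric set $Z_\nu$. Jensen's inequality and $(2s-1)!!\le s^s$ give
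$$\operatorname{gw}(Z_\nu)=\mathbb Eh_\nu(G)\le\big(\mathbb E\langle a,G\rangle^{2s}\big)^{1/(2s)}\le\sqrt s/2.$$
Since $\kappa^{1/(2s)}\le K^{1/(2s)}/\zeta$, the first claim follows.

Now let $\nu$ be the law of $a_u$ under $\mathcal P$. An annotator's comparisons are conditionally independent. Hence $\prod_{i=1}^{2s}\langle\xi_i,v\rangle$ has mean $h_\nu(v)^{2s}$ and, by (3), second moment at most one. By (F1) and a union bound, $\nu$ satisfies (4) with probability at least $1-\delta$.

On this event, $h_\nu^{2s}\le h_{\widehat\nu}^{2s}+\tau^{2s}$ on $\mathcal V$, so $h_\nu\le h_{\widehat\nu}+\tau$ there. Both functions are $1/2$-Lipschitz, so $h_\nu\le h_{\widehat\nu}+2\tau$ on the sphere. For a distribution $\mathcal Q\le\kappa\mathcal P$ and a unit vector $v$,
$$\langle\mathbb E_{\mathcal Q}a_u,v\rangle\le\big(\mathbb E_{\mathcal Q}\langle a_u,v\rangle^{2s}\big)^{1/(2s)}\le\kappa^{1/(2s)}h_\nu(v)\le\kappa^{1/(2s)}h_{\widehat\nu}(v)+\zeta.$$
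The last expression is the support function of the closed $\zeta$-neighborhood of $\widehat Z$. ∎

## C Proof of Lemma 3.2

**Size of the list.** Since $\nabla A$ is odd, each $\mathcal C_t$ is compact, convex and symmetric, and $\mathcal C_t\subseteq\mathcal C_{t+1}$. Since $\nabla A$ is $1/4$-Lipschitz, (F2) gives
$$\operatorname{gw}(\mathcal C_{t+1})\le6\operatorname{gw}(\mathcal C_t)+4\operatorname{gw}(\widehat Z).$$
Thus $\operatorname{gw}(\mathcal C_T)\le6^T\sqrt\Lambda/\zeta$, and
$$\log|\Theta|\le\frac{C\,36^T\Lambda}{\zeta^2\varepsilon^2}\le e^{C'B_{\max}/\sqrt\varepsilon}\Lambda.$$

**Reduction to subpopulation means.** Fix $j$, $\mathcal Q$ and an admissible $\mathbf B$. Let $w_u$ be a measurable minimizer of $L_u(\mathbf Bw)$ over the simplex. Put $q_k=\mathbb E_{\mathcal Q}w_{uk}$, and discard traits with $q_k=0$. Define
$$\mathcal Q_k(du)=\frac{w_{uk}}{q_k}\mathcal Q(du),\qquad\bar a_k=\mathbb E_{\mathcal Q_k}a_u.$$
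For matrices with columns indexed by traits, use the inner product $\langle X,Y\rangle_q=\sum_kq_k\langle X_k,Y_k\rangle$. By (2),
$$F(X)\triangleq\mathbb E_{\mathcal Q}L_u(Xw_u)=\mathbb E_{\mathcal Q}A(Xw_u)-\langle\bar a,X\rangle_q.$$

If $q_k\ge\zeta^2/j$, then $\mathcal Q_k\le\frac K{jq_k}\mathcal P\le\kappa\mathcal P$. In that case, let $\tilde a_k$ be the projection of $\bar a_k$ onto $\widehat Z$. It is within $\zeta$ of $\bar a_k$ by Lemma 3.1. For the other traits, whose total mass is at most $\zeta^2$, set $\tilde a_k=0$. Projection is nonexpansive and fixes zero, so
$$\tilde a_k\in\widehat Z,\qquad\|\tilde a_k\|\le\tfrac12,\qquad\|\bar a-\tilde a\|_q\le2\zeta.\tag{6}$$

Let $\widetilde F$ be $F$ with $\tilde a$ in place of $\bar a$. Jensen's inequality gives $\mathbb E_{\mathcal Q}\|Xw_u\|^2\le\|X\|_q^2$. Hence $\widetilde F$ is convex and $1/4$-smooth in this geometry. Its gradient has columns
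$$(\nabla\widetilde F(X))_k=\mathbb E_{\mathcal Q_k}\nabla A(Xw_u)-\tilde a_k,\tag{7}$$
each of norm at most one.

**Accelerated descent.** We apply the method of Nesterov (1983), and include its analysis because $\mathbf B$ need not minimize $\widetilde F$. Let $\gamma_0=0$, and let $\gamma_{t+1}\ge1$ solve $\gamma_{t+1}^2-\gamma_{t+1}=\gamma_t^2$. Then $\gamma_T\ge(T+1)/2$. Starting from $X^{-1}=X^0=0$, set
$$Y^t=X^t+\frac{\gamma_t-1}{\gamma_{t+1}}(X^t-X^{t-1}),\qquad g^t=\nabla\widetilde F(Y^t),\qquad X^{t+1}=Y^t-4g^t.$$
The matrices $V^t=X^{t-1}+\gamma_t(X^t-X^{t-1})$ satisfy
$$V^t=\gamma_{t+1}Y^t-(\gamma_{t+1}-1)X^t,\qquad V^{t+1}=V^t-4\gamma_{t+1}g^t.$$
For every $X$, smoothness and convexity give
$$\widetilde F(X^{t+1})\le\widetilde F(X)+\langle g^t,Y^t-X\rangle_q-2\|g^t\|_q^2.$$
Add this inequality at $X=X^t$, with weight $\gamma_t^2$, to the one at $X=\mathbf B$, with weight $\gamma_{t+1}$. Writing $\Delta_t=\widetilde F(X^t)-\widetilde F(\mathbf B)$, we obtain
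$$\gamma_{t+1}^2\Delta_{t+1}-\gamma_t^2\Delta_t\le\tfrac18\big(\|V^t-\mathbf B\|_q^2-\|V^{t+1}-\mathbf B\|_q^2\big).$$
Summing over $t$ yields
$$\Delta_T\le\frac{B_{\max}^2}{2(T+1)^2}\le\frac\varepsilon8.\tag{8}$$

**The iterates stay in the constructed sets.** We show by induction that every column of $X^t$ lies in $\mathcal C_t$. The momentum coefficient has absolute value at most one, so the columns of $Y^t$ lie in $3\mathcal C_t$. Because $w_u$ lies in the simplex, $Y^tw_u\in3\mathcal C_t$ for every $u$. The expectation in (7) therefore lies in the symmetric set $\operatorname{conv}\nabla A(3\mathcal C_t)$. By (5) and (6), $X_k^{t+1}\in\mathcal C_{t+1}$.

Moreover, $\|X_k^{t+1}-X_k^t\|\le\|X_k^t-X_k^{t-1}\|+4$, which gives $\|X_k^T\|\le2T(T+1)=R$. Every vector $X^Tw_u$ is therefore within $\varepsilon/4$ of $\Theta$. Since $L_u$ is 1-Lipschitz, (6) and (8) give
$$\begin{aligned}\mathbb E_{\mathcal Q}\min_{\Theta}L_u&\le F(X^T)+\frac\varepsilon4\\&\le F(\mathbf B)+\Delta_T+2\zeta(R+B_{\max})+\frac\varepsilon4\le F(\mathbf B)+\frac\varepsilon2.\end{aligned}$$
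Take the infimum over $\mathbf B$. ∎

## D Proofs of Theorem 4.1 and Remark 4.2

Set $\delta=\varepsilon/(16R)$. Since $\tau^{-4s}=K^2\zeta^{-4}(2/\zeta)^{4s}$, the stated pool size satisfies the condition of Lemma 3.1.

Condition on the pool and the target. For $\theta\in\Theta$, the variable $\langle\xi,\theta\rangle$ has mean $\langle a_u,\theta\rangle$ and variance at most $R^2/4$. By (F1), all estimates in step 3 are accurate to $\varepsilon/8$ with probability at least $1-\delta$, provided that
$$n\ge CR^2\varepsilon^{-2}\log(2|\Theta|/\delta).\tag{9}$$
Lemma 3.2 shows that the stated $n$ suffices. On this event, $L_u(\widehat\theta)\le\min_\Theta L_u+\varepsilon/4$.

If this event or that of Lemma 3.1 fails, the loss still differs from that of any list element or benchmark vector by at most $2R$. Hence
$$\mathbb EL_u(\widehat\theta)\le\mathrm{OPT}_j(\mathcal Q)+\frac\varepsilon2+\frac\varepsilon4+4R\delta=\mathrm{OPT}_j(\mathcal Q)+\varepsilon.$$

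For Remark 4.2, put $\lambda=\varepsilon/(4B_{\max}^2)$. Redefine $R=1/(2\lambda)$, and update $\zeta,\kappa,\tau$ accordingly. The map
$$\psi(a)=\arg\min_\theta\big\{A(\theta)-\langle a,\theta\rangle+\tfrac\lambda2\|\theta\|^2\big\}$$
is $1/\lambda$-Lipschitz and fixes zero. Replace $\mathcal C_T$ by $\psi(\widehat Z)$, whose width is at most $\sqrt\Lambda/(\lambda\zeta)$.

When every $w_u$ is a vertex, $\widetilde F$ separates over columns. The choice $X_k=\psi(\tilde a_k)$ then satisfies $\|X_k\|\le R$ and $\widetilde F(X)\le\widetilde F(\mathbf B)+\varepsilon/8$. The last display of Appendix C and the argument above apply unchanged. ∎

## E Proof of Theorem 4.3

A law on $\{\pm1\}^d$ is *$m$-wise uniform* if it agrees with the uniform law on all polynomials of degree at most $m$. We need two constructions. The first is the dual BCH construction (Alon et al., 1986). Sharper forms of the second are due to Peled et al. (2011).

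**Lemma E.1.**

1. *For some $q\ge K^{1/s}/4$, there is a $(2s+1)$-wise uniform law on $\{\pm1\}^q$ with at most $K$ atoms, one of which is $\mathbf1$.*
2. *For $d\ge2s$, there is a $(2s+1)$-wise uniform law on $\{\pm1\}^d$ giving $\mathbf1$ mass at least $\frac12\big(\frac{2s}{e^3d}\big)^s$.*

*Proof.* For part 1, if $K^{1/s}<4$, use one uniform bit. Otherwise, let $q\ge2$ be the largest power of two with $2q^s\le K$. Draw $b_0\in\mathbb F_2$ and $b_1,\dots,b_s\in\mathbb F_q$ uniformly, and set
$$\eta_x=(-1)^{b_0+\operatorname{Tr}(\sum_{i=1}^sb_ix^{2i-1})},\qquad x\in\mathbb F_q.$$
Suppose $\prod_{x\in S}\eta_x$ has nonzero mean, with $1\le|S|\le2s+1$. Then $|S|$ is even and $\sum_{x\in S}x^i=0$ for odd $i<2s$. Squaring extends this to all $1\le i\le2s$. But $S$ has between one and $2s$ nonzero elements, which contradicts the invertibility of their Vandermonde matrix.

For part 2, the elementary symmetric polynomials $e_i$ are orthogonal on the cube, and $e_i(\mathbf1)=\|e_i\|_2^2=\binom di$. By Cauchy–Schwarz and (F3), every symmetric $f$ of degree at most $2s$ satisfies
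$$|f(\mathbf1)|\le\|f\|_2\Big(\sum_{i\le2s}\tbinom di\Big)^{1/2}\le M_0\|f\|_1,\qquad M_0=\Big(\frac{e^3d}{2s}\Big)^s.$$
By Hahn–Banach, there is a function $g$ with $|g|\le M_0$ and $\mathbb E[gf]=f(\mathbf1)$ for all such $f$. After averaging $g$ over coordinate permutations, the identity holds for every $f$ of degree at most $2s$. Therefore
$$M_0^{-1}\delta_{\mathbf1}+(1-g/M_0)\cdot\mathrm{Unif}$$
is a $2s$-wise uniform probability measure. Multiplying by an independent uniform sign removes all odd moments and leaves mass at least $1/(2M_0)$ at $\mathbf1$. ∎

**The design.** Take $d$ equally likely prompts, each with two equally likely responses, and let $\phi(x,\pm)=\pm\sqrt d\,\mathbf e_x/2$. Then $\mathbb E[\varphi\varphi^\top]=I/2$. Put $\lambda=\sqrt{128\varepsilon}\le1$. An annotator with signs $\eta\in\{\pm1\}^d$ has parameter $\theta_\eta=\lambda\eta/\sqrt d$. This vector has norm $\lambda$, and the reward difference on prompt $x$ is $\lambda\eta_x$.

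Let $\nu$ be $m$-wise uniform. For $\eta^0\in\{\pm1\}^d$, let $\mathcal P_{\eta^0}$ be the law of the coordinatewise product $\eta^0\odot\eta'$, where $\eta'\sim\nu$. We take the subpopulation $\mathcal Q_{\eta^0}$ to be either all of $\mathcal P_{\eta^0}$ or its atom at $\eta^0$.

**The pool is uninformative.** The probability of any transcript from one pool annotator is a polynomial of degree at most $m$ in that annotator's signs. This remains true for adaptive or interleaved queries, because the query rule contributes factors that do not depend on the signs. The law of the pool is therefore the same for every $\eta^0$.

Draw $\eta^0$ uniformly. Under either choice of $\mathcal Q_{\eta^0}$, the target's signs are uniform. The pool can be simulated without knowing them.

**The target needs $d/\lambda^2$ comparisons.** Let $P_\eta$ be the law of the full transcript given the target's signs, and let $\eta^{(x)}$ be $\eta$ with coordinate $x$ flipped. A target query on prompt $x$ contributes at most $\lambda\tanh(\lambda/2)\le\lambda^2/2$ to the divergence between $P_\eta$ and $P_{\eta^{(x)}}$. Other queries contribute nothing. By the chain rule,
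$$\sum_xD_{\rm KL}(P_\eta\|P_{\eta^{(x)}})\le n\lambda^2/2.$$
If $n\le d/\lambda^2$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. The signs of $\widehat\theta$ are then wrong on an expected fraction at least $1/4$ of the coordinates.

A comparison shows prompt $x$ with distinct responses with probability $1/(2d)$. Also, $\sigma(\lambda)-1/2\ge\lambda/5$. By Pinsker's inequality, each wrong sign adds at least $\lambda^2/(25d)$ to the loss. Thus, for some $\eta^0$,
$$\mathbb E\big[L_\eta(\widehat\theta)-L_\eta(\theta_\eta)\big]\ge\lambda^2/100>\varepsilon.$$
If $\mathcal Q_{\eta^0}$ has at most $j$ atoms, using their parameters as traits shows that $\mathrm{OPT}_j(\mathcal Q_{\eta^0})\le\mathbb EL_\eta(\theta_\eta)$. Hence (1) forces $n>d/(128\varepsilon)$.

**Choosing the law.** For part 1, use $j=1$ and the atom at $\eta^0$. We need $\nu(\mathbf1)\ge1/K$.

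- If $K^{1/s}\le2e^3$, take the uniform law with $d=\lfloor\log_2K\rfloor$. Then $d\ge s/2\ge\Lambda/(4e^3)$.
- Otherwise $s<\lceil\log K\rceil$, so $m\le2s+1$. Apply Lemma E.1(2) with $d=\lfloor\Lambda/e^3\rfloor\ge2s$. The atom has mass at least $2^{s-1}/K\ge1/K$.

For part 2, use $j=K$ and the whole population. The uniform law gives $d=\lfloor\log_2K\rfloor$. If $s=\lceil\log K\rceil$, then $K^{1/s}\le e$ and this suffices. Otherwise $m\le2s+1$, and we use the larger of this instance and the one from Lemma E.1(1).

For part 3, take $\nu$ uniform on $\{\mathbf1,-\mathbf1\}$, which is 1-wise uniform in every dimension. ∎

## F Proof of Corollary 4.4

Let $E=\{u:\min_\Theta L_u>L_u(\theta_u^\star)+\varepsilon/2\}$. If $\mathcal P(E)\ge\alpha$, then $\mathcal P(\cdot\mid E)$ is a subpopulation of share $K_0/K$ that violates Lemma 3.2. Hence $\mathcal P(E)<\alpha$.

Apply (9) with failure probability $\delta/U$. With probability at least $1-\delta$, all $U$ groups satisfy $L_u(\widehat\theta_u)-L_u(\theta_u^\star)\le\varepsilon$.

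This excess loss is an expected Bernoulli divergence, and clipping the predicted logit to $[-M,M]$ cannot increase it. On that interval the logistic loss is $\sigma'(M)$-strongly convex. Jensen's inequality then gives $\mathbb E_{\pi_{\rm ref}}(\widehat r_u-r_u)^2\le\Gamma^2$. Both rewards have mean zero under $\pi_{\rm ref}$, by antisymmetry in $(y,y')$. Cauchy–Schwarz yields
$$|\mathbb E_\pi(\widehat r_u-r_u)|\le\Gamma\sqrt{\chi^2(\pi\|\pi_{\rm ref})}.$$
Therefore $J(\widehat\pi)\ge\widehat J(\widehat\pi)\ge\widehat J(\pi)\ge J(\pi)-2\Gamma\sqrt{\chi^2(\pi\|\pi_{\rm ref})}$. ∎

## G Proof of Theorem 5.1

**Upper bound.** The inequality $\binom{t+s}s\ge(1+t/s)^s$ gives $D\le\lceil s(K^{1/s}-1)\rceil\le sK^{1/s}$.

The learner knows the marginal of $2s$ records. Viewed as a matrix, this is $\sum_kp_kQ_k^{\otimes s}(Q_k^{\otimes s})^\top$. Its range $W$ is the span of the vectors $Q_k^{\otimes s}$, as in Vandermeulen and Scott (2019). Define the compact set
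$$\mathcal S=\{Q\in\Delta(\Omega):Q^{\otimes s}\in W\}.$$
It is known to the learner and contains every $Q_k$.

Let $H(t)=\dim\operatorname{span}\{Q^{\otimes t}:Q\in\mathcal S\}$. By duality, $H(t)$ is the dimension of the degree-$t$ forms modulo those vanishing on $\mathcal S$. The vanishing forms are the graded parts of a homogeneous ideal. Since $H(s)\le K\le\binom{D+s}s$, (F4) gives $H(n)\le\binom{n+D}D$.

We now choose a barycentric spanner (Awerbuch and Kleinberg, 2008). Select $P_1,\dots,P_{H(n)}\in\mathcal S$ whose $n$-th tensor powers have maximal absolute determinant in a fixed basis of the span. By Cramer's rule, every $Q\in\mathcal S$ satisfies $Q^{\otimes n}=\sum_ib_iP_i^{\otimes n}$ with $|b_i|\le1$. Consequently, the mixture
$$\widehat Q=\frac1{H(n)}\sum_iP_i^{\otimes n}$$
satisfies $Q^{\otimes n}\le H(n)\widehat Q$ pointwise. Its regret is at most $\log H(n)$.

**Lower bound.** Since $D'\ge1$, we have $s<\lceil\log K\rceil$, and so $m\le2s+1$. Restrict the law of Lemma E.1(1) to $D'(s+1)$ coordinates, indexed as $\eta_{xl}$ with $x\in[D']$ and $0\le l\le s$. We use weighted sums of these signs, an idea from Kuperberg (2006).

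Let records be pairs $(x,z)$ with $x$ uniform on $[D']$. Given phases $t_1,\dots,t_{D'}$, the group indexed by $\eta$ labels prompt $x$ with $z=1$ with probability
$$f_x=\frac12+\frac1{2(s+1)}\sum_{l=0}^s\eta_{xl}\cos\Big(t_x+\frac{\pi l}{s+1}\Big).$$

The law of $m$ records is a polynomial of degree at most $2s+1$ in the signs. Its population average can therefore be computed with fully independent signs. The variables $f_x-1/2$ are then independent and symmetric. For $i\le s$, their cumulants of order $2i$ are fixed multiples of
$$\sum_{l=0}^s\cos^{2i}\Big(t_x+\frac{\pi l}{s+1}\Big).$$
This sum does not depend on $t_x$, because $\sum_{l=0}^se^{2\pi\mathrm irl/(s+1)}=0$ for $0<|r|\le s$. Every choice of phases thus gives the same pool, and hence the same predictor $\widehat Q$.

For the group $\eta=\mathbf1$, the function $t_x\mapsto f_x-1/2$ is a sinusoid of amplitude
$$\Big(2(s+1)\sin\frac\pi{2(s+1)}\Big)^{-1}\ge\frac1\pi.$$
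So every vector $f\in[\frac12-\frac1\pi,\frac12+\frac1\pi]^{D'}$ occurs as a group in one of these populations. Draw $f$ uniformly from this cube, and let $Q_f$ be its record law.

Given $n$ records $\omega$, the estimator $\frac{D'}n\sum_iz_i\mathbf1\{x_i=x\}$ of $f_x$ has mean squared error at most $D'/n$. The coordinates of $f$ are independent, and the Gaussian maximizes entropy at a given second moment. Hence
$$\begin{aligned}\mathbb E_fD_{\rm KL}(Q_f^{\otimes n}\|\widehat Q)&\ge I(f;\omega)\\&\ge D'\Big(\log\frac2\pi-\frac12\log\frac{2\pi eD'}n\Big)\ge\frac{D'}2\log\frac n{43D'}.\end{aligned}$$
On a population containing the group $f$, the regret is at least $D_{\rm KL}(Q_f^{\otimes n}\|\widehat Q)$. Some population therefore attains the stated bound. ∎
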